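# Learning the Wasserstein Radius from Baseline Covariates: Error-Controlled Borrowing Gains Power Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that borrow external controls while controlling the type I error usually need a prespecified bound on the drift of the control mean. We ask whether this bound can be learned from baseline covariates. We assume that the drift is at most $\Gamma$ times the unknown 1-Wasserstein distance between the current and external covariate distributions or, more generally, the largest such distance between their $d$-dimensional marginals. Outcomes and covariates are bounded. The level must hold asymptotically, uniformly over all such distributions with nondegenerate outcome noise. Power is evaluated at local alternatives in which the two control populations coincide, with covariate density and conditional variance bounded away from zero and infinity.

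If $d\le3$ and the external sample size is proportional to the trial size $n$, borrowing beats every current-only test for each finite $\Gamma$. As $\Gamma\to\infty$, the largest gain is asymptotic to a constant times $\Gamma^{-4}$. We identify the constant and attain it with a Wald-type test that uses a data-driven radius. If $d\ge4$, no valid test gains limiting power, for any $\Gamma>0$ and any external sample size. With $o(n^{1+d/4})$ external controls, this impossibility persists under full conditional exchangeability with a Lipschitz regression function.

**Keywords:** Covariate shift; Data-driven radius; Hybrid control; Information borrowing; Power envelope; Wasserstein distance.

## 1 Introduction

External controls can make a randomized trial more informative, but their mean outcome may drift from that of the concurrent controls (Viele et al., 2014). If the type I error must be controlled under arbitrary drift, they typically add no power (Kopp-Schneider et al., 2020). A gain therefore rests on a restriction, and the practical difficulty is to find one that can be defended.

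One approach bounds the drift in advance and subtracts the worst-case bias (Donoho, 1994; Armstrong and Kolesár, 2018). Kimura and Tamano (2026) develop this into the BOND test, with the bound expressed as the radius of a Wasserstein ball. Cui et al. (2026) derive maximin tests for a prespecified discrepancy interval. Armstrong et al. (2025) and Yao and Yin (2026) adapt to an unknown bound, but for mean squared error rather than at a fixed level.

The radius is the input to BOND that the trial design does not supply. Kimura and Tamano try a multiple of the empirical Wasserstein distance between outcome distributions, and they leave valid inference with an estimated radius as an open problem. A later version of their preprint advises against that rule. Outcomes alone cannot solve the problem: the drift never exceeds the distance between the outcome distributions, so this bound restricts nothing.

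Investigators commonly judge comparability from baseline characteristics instead. We formalize this judgment as

$$|\text{drift of the control mean}|\le\Gamma\times(\text{Wasserstein distance between the covariate distributions}).\tag{1}$$

Only the ratio $\Gamma$ is specified. The distance is unknown and may be large. Restrictions of this proportional kind are familiar in sensitivity analysis (Altonji et al., 2005; Rambachan and Roth, 2023), and Jin et al. (2024) find empirically that covariate shift can bound unobserved shift.

We determine when (1) permits a gain. The setting has bounded outcomes and covariates, a uniform asymptotic level, and regular local alternatives at which the external controls are in fact commensurate. Let $d$ be the number of covariates that the distance compares jointly, and let $n$ be the trial size.

- For $d\le3$ and an external sample proportional to $n$, a gain is possible for every $\Gamma$. We find the exact leading term of the best gain as $\Gamma\to\infty$, and a test that attains it (Theorem 3.4).
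- For $d\ge4$, no gain is possible for any $\Gamma>0$, even with unlimited external data (Theorem 3.6).
- With $o(n^{1+d/4})$ external controls, the impossibility holds even without unmeasured confounding, when the regression function is Lipschitz (Theorem 3.7).

The closest technical work concerns testing in Wasserstein distance. Deng et al. (2017) use multiscale partitions to obtain the rate $n^{-1/2}\vee n^{-2/d}$ up to logarithms. Lee et al. (2026) study privacy constraints and leave a logarithmic gap in the critical dimension. These rates suggest a change near $d=4$, but they do not decide our question. A power gain depends on constants at the scale $n^{-1/2}$, and it must survive the noise in the estimated radius. Armstrong and Kolesár (2021) treat Lipschitz regression functions conditionally on the covariates, whereas we use their sampling distribution.

We take quadratic confidence bounds from Robins and van der Vaart (2006), and mixture lower bounds from Ingster and Suslina (2003) and Robins et al. (2009). The stopping argument in Lemma A.3 adapts that of Ajtai et al. (1984); see also Talagrand (2014).

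Section 2 defines the model and the power envelope. Section 3 gives the test and the theorems, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem Setup

We observe independent i.i.d. samples of $(X,Y)\in[0,1]^p\times[0,1]$ from three groups:

- $n_1$ treated subjects with law $P_C^1$;
- $n_0$ current controls with law $P_C^0$;
- $n_H$ external controls with law $P_H^0$.

Let $n=n_0+n_1$, and assume $n_1/n\to\pi\in(0,1)$. By randomization, the two current arms have the same covariate law $F_C$. The external covariate law is $F_H$. In terms of the three outcome means, the effect and the drift are

$$\theta=\mu_C^1-\mu_C^0,\qquad\Delta=\mu_H^0-\mu_C^0 .$$

We test $H_0\colon\theta\le0$ at level $\alpha\in(0,1/2)$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z=\Phi^{-1}(1-\alpha)$.

### 2.2 Ambiguity Sets Benchmarked by Covariates

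Fix $1\le d\le p$. Let $\mathcal L$ be the class of 1-Lipschitz functions, for the Euclidean metric, that depend on at most $d$ coordinates. Define

$$W(F,F')=\sup_{f\in\mathcal L}\int f\,\mathrm d(F-F').$$

By Kantorovich duality, $W$ is the largest 1-Wasserstein distance between corresponding $d$-dimensional marginals. The choice $d=1$ compares covariates one at a time, and $d=p$ gives the usual distance $W_1$.

**Assumption 2.1 (Benchmarked drift).** For given $\Gamma>0$ and $\underline\sigma>0$,

$$|\Delta|\le\Gamma\,W(F_C,F_H),\qquad \mathbb E_{P_C^1}\operatorname{Var}(Y\mid X)\ge\underline\sigma^2 .$$

Let $\mathcal M_\Gamma$ be the set of triples $(P_C^1,P_C^0,P_H^0)$ that satisfy this assumption. It imposes no smoothness, overlap or exchangeability.

**Remark 2.2.** The drift bound holds if the two control groups share a regression function in $\Gamma\mathcal L$. For $d=p$, it also holds if $P_H^0$ lies in the ball of radius $(1+\Gamma)W(F_C,F_H)$ around $P_C^0$ under BOND's additive metric. This is because $f(x)\pm y$ is 1-Lipschitz for that metric.

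### 2.3 The Power Envelope

A sequence of tests $\varphi_n$ is *valid* if

$$\limsup_{n\to\infty}\ \sup_{\mathcal M_\Gamma\cap\{\theta\le0\}}\mathbb E\varphi_n\le\alpha .$$

We measure power where borrowing is meant to help. Fix $B\ge1$. A *reference law* $P_0$ has a covariate law $F_0$ with density in $[1/B,B]$, a regression function $m_0$, and conditional variance $v(x)\ge2\underline\sigma^2$. Put $e=y-m_0(x)$ and $\sigma^2=\int v\,\mathrm dF_0$, and define

$$\mathrm dP_0^{[a]}=\Bigl(1+\frac{a\,e}{\sigma^2\sqrt n}\Bigr)\mathrm dP_0 .$$

This tilt preserves $F_0$ and raises the mean outcome by $a/\sqrt n$. For $\delta>0$, the alternative is $\mathsf P_n=(P_0^{[\delta]},P_0,P_0)$. The *power envelope* is

$$\beta^\ast(\Gamma)=\sup_{(\varphi_n)\text{ valid}}\ \limsup_{n\to\infty}\mathbb E_{\mathsf P_n}\varphi_n .$$

Write

$$s^2=\frac{\sigma^2}{\pi(1-\pi)},\qquad\kappa=\frac\delta s,\qquad\gamma=\pi\delta,\qquad\beta_0=\Phi(\kappa-z).$$

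The current-only Wald test applied to $Y-m_0(X)$ is valid and has limiting power $\beta_0$. No valid current-only test does better (Appendix A.1). Hence $\beta^\ast(\Gamma)-\beta_0\ge0$ measures the value of the external data after efficient covariate adjustment.

Unless stated otherwise, constants $C$ depend only on $p,B,\underline\sigma,\alpha,\delta$ and the limiting sample size ratios.

## 3 Proposed Method

In Sections 3.1–3.3 we assume $d\le3$ and $n_H/n\to\pi_H\in(0,\infty)$, and we put $I=\pi_H/(1+\pi_H)$.

Plugging in the empirical distance does not suffice. For uniform covariates and $d\ge2$, that distance is of larger order than $n^{-1/2}$ (Ajtai et al., 1984), so BOND's criterion eventually assigns zero weight. We use quadratic statistics instead.

### 3.1 Multiscale Bounds on the Wasserstein Distance

A cube of level $j$ is a dyadic cube of side $2^{-j}$. For a set $S$ of $d$ coordinates, write $x\sim_{S,j}x'$ if $x_S$ and $x'_S$ lie in the same cube of level $j$. Define the positive semidefinite kernels

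$$k_{J,J'}(x,x')=6\sum_{|S|=d}\ \sum_{J<j\le J'}2^{j(d-7/4)}\,\mathbf 1\{x\sim_{S,j}x'\}.$$

Let $\|k\|_F$ be the norm in $L^2(F\otimes F)$. Let $f_J(x)$ be the value of $f$ at the center of the level-$J$ cube that contains $x$.

**Lemma 3.1 (Chaining bound).** *For $f\in\mathcal L$, a finite signed measure $\nu$ and $0\le J<J'<\infty$,*

$$|f-f_J|\le2^{-J},\qquad\Bigl|\int(f_{J'}-f_J)\,\mathrm d\nu\Bigr|^2\le\iint k_{J,J'}\,\mathrm d\nu\,\mathrm d\nu .$$

*If $F$ has density at most $B$, then $\|k_{J,J'}\|_F\le C2^{-J/4}$, also for $J'=\infty$.*

The proof is in Appendix A.2. The last bound is where $d\le3$ is needed.

Fix $J\ge1$ and call the level-$J$ cubes of $[0,1]^p$ *strata*. Let $x_c$ be the center of stratum $c$, and put

$$q_c=F_C(c)-F_H(c),\qquad\|q\|_J=\sup_{f\in\mathcal L}\sum_cq_cf(x_c).$$

We first bound the part of $W$ that the strata miss. Let $k=k_{J,J_n}$ with $J_n=\lceil\frac35\log_2n\rceil$. Define $U$ as the average of $k$ over distinct pairs in the trial, plus its average over distinct external pairs, minus twice its average over mixed pairs. Let $\hat V_C$ and $\hat V_H$ be the averages of $k^2$ over distinct pairs within each source. For $\epsilon\in(0,\alpha)$, set

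$$\hat\zeta=\frac{(2\hat V_C)^{1/2}+n^{-1/8}}{n-1}+\frac{(2\hat V_H)^{1/2}+n^{-1/8}}{n_H-1},\qquad\hat r=\bigl(2U_++20\hat\zeta/\epsilon\bigr)^{1/2}+2n^{-3/5}.$$

**Proposition 3.2 (Fine-scale imbalance).**

1. *Over all covariate laws, $\limsup_n\sup_{F_C,F_H}\mathbb P\{W(F_C,F_H)>\|q\|_J+\hat r\}\le\epsilon$.*
2. *If $F_C=F_H$ has density at most $B$, then $\liminf_n\mathbb P\{n\hat r^2\le C2^{-J/4}/\epsilon\}\ge1-\epsilon$.*

The proof is in Appendix A.3. The bound is always valid, and at commensurate laws it costs arbitrarily little when $J$ is large.

### 3.2 Data-Driven Radius and Test Definition

Choose a function $m\colon[0,1]^p\to[0,1]$ and numbers $w,t>0$. Choose also a matrix $A$ such that

$$|Aq|\ge\|q\|_J\quad\text{whenever }\textstyle\sum_cq_c=0.\tag{2}$$

We use three statistics:

- $\hat\theta$, the difference between the trial arms in the mean of $Y-m(X)$;
- $\hat\Delta$, the external outcome mean minus the outcome mean of the whole trial;
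- $\hat q$, the difference in stratum frequencies between the whole trial and the external sample.

The vector $(\hat\theta,\hat\Delta,A\hat q)$ is a sum of three independent sample means. Let $\hat\Sigma$ be $n$ times its usual covariance estimate.

The data-driven radius and the test are

$$\hat\rho=\frac{\sqrt n\,|A\hat q|^2}{2t}+\frac t{2\sqrt n}+\hat r,\qquad\varphi_n=\mathbf 1\Bigl\{\sqrt n\bigl(\hat\theta-w\hat\Delta-w\Gamma\hat\rho\bigr)>\operatorname{cv}(\hat\Sigma)\Bigr\}.\tag{3}$$

To define the critical value, let $G=(G_1,G_2,G_3)\sim N(0,\Sigma)$ and

$$\Xi(h,G)=G_1-wG_2+w\Gamma\Bigl(|h|-\frac{|h+G_3|^2}{2t}-\frac t2\Bigr).$$

Let $\xi(\Sigma,h)$ be the $(1-\alpha+\epsilon)$-quantile of $\Xi(h,G)$, and put $\operatorname{cv}(\Sigma)=\sup_h\xi(\Sigma,h)$.

For $m=0$, the statistic $\hat\theta-w\hat\Delta$ is a multiple of BOND's weighted estimator. The new ingredient is the treatment of the radius. Its coarse part is the quadratic majorant in $x\le x^2/(2t)+t/2$, and its sampling noise enters the critical value.

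### 3.3 Asymptotic Guarantees and Optimal Calibration

**Theorem 3.3 (Uniform size control).** *Let $d\le3$ and $n_H/n\to\pi_H\in(0,\infty)$. The test (3) is valid for all fixed $J,\epsilon,w,t$, every fixed $A$ satisfying (2), and every sequence of functions $m=m_n$.*

The proof is in Appendix A.4.

The optimal gain involves one geometric constant. For $h\in L^2(F_0)$ with mean zero, let $\|h\|_\ast=\sup_{f\in\mathcal L}\int fh\,\mathrm dF_0$. Define

$$\mathfrak c=\inf\ \mathbb E\langle h,h'\rangle_{L^2(F_0)}^2 .$$

Here $h$ and $h'$ are independent copies of a random function with finitely many values, each of mean zero and with $\|h\|_\ast\ge1$. Thus $\mathfrak c$ measures how well a covariate shift of unit Wasserstein size can be hidden by randomizing its direction.

**Theorem 3.4 (The quartic law).** *Let $d\le3$ and $n_H/n\to\pi_H\in(0,\infty)$. At every reference law, $0<\mathfrak c<\infty$ and $\beta^\ast(\Gamma)>\beta_0$ for all $\Gamma>0$. Moreover,*

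$$\lim_{\Gamma\to\infty}\Gamma^4\bigl\{\beta^\ast(\Gamma)-\beta_0\bigr\}=\frac{\phi(\kappa-z)}{4\kappa}\,I^2\gamma^4\,\mathfrak c .\tag{4}$$

*The test (3), tuned to the reference law, has limiting power $\beta^\ast(\Gamma)-o(\Gamma^{-4})$. The tuning uses $m=m_0$, $t=\gamma/\Gamma$ and $w=s\gamma^3I^2\mathfrak c/(\kappa\Gamma^4)$.*

The proof is in Appendix A.5. The exponent has a simple explanation. Borrowing improves the noncentrality by a term linear in $w$, while the noise in the radius costs a term of order $w^2\Gamma^4$. A small weight therefore always pays, and the best weight is of order $\Gamma^{-4}$.

For example, one uniform covariate gives $90\le\mathfrak c\le144$ (Appendix A.5). Take $\alpha=0.025$, equal allocation, $n_H=2.5n$, $\sigma=1/2$ and $\beta_0=1/2$. The limit in (4) then lies between $2.1$ and $3.5$.

The order of the gain does not require knowledge of the reference law.

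**Corollary 3.5 (One test for all reference laws).** *Under the conditions of Theorem 3.4, for each $\Gamma$ there is one valid test whose limiting power is at least $\beta_0+C^{-1}\min(1,\Gamma^{-4})$ at every reference law.*

The proof is in Appendix A.6.

### 3.4 Limits of Borrowing in Higher Dimensions

**Theorem 3.6 (No gain from dimension four on).** *Let $d\ge4$. Then $\beta^\ast(\Gamma)=\beta_0$ at every reference law, for every $\Gamma>0$ and every sequence $n_H$.*

One might blame the unmeasured drift that Assumption 2.1 allows. To exclude it, let $\mathcal E_\Gamma\subset\mathcal M_\Gamma$ consist of the triples in which:

- all three groups have the same conditional law of $Y$ given $X$;
- its mean is a $\Gamma$-Lipschitz function of the first $d$ covariates;
- both covariate densities lie in $[1/(2B),2B]$.

Every member of $\mathcal E_\Gamma$ has $\theta=0$.

**Theorem 3.7 (No gain under exchangeability).** *Let $d\ge4$ and $n_H=o(n^{1+d/4})$. Suppose that $m_0$ is an $L_0$-Lipschitz function of the first $d$ covariates, with $L_0<\Gamma$. If $\limsup_n\sup_{\mathcal E_\Gamma}\mathbb E\varphi_n\le\alpha$, then $\limsup_n\mathbb E_{\mathsf P_n}\varphi_n\le\beta_0$.*

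Both proofs are in Appendix A.7. They construct covariate shifts that no test can detect, but whose Wasserstein size is any prescribed multiple of $n^{-1/2}$. For $d=4$, this requires many spatial scales at once.

## 4 Discussion

Within this model, a Wasserstein radius can be learned from covariates to useful effect exactly when $d\le3$. The total number of covariates $p$ does not affect the threshold. An analyst may compare all triples of a fixed set of covariates and still gain power, provided that the drift is bounded by those comparisons. Once four-way imbalance may drive the drift, agreement of the observed covariates justifies no first-order gain. Even in low dimension, caution is expensive: for large $\Gamma$, doubling $\Gamma$ divides the best gain by about sixteen.

The results have limits. They are asymptotic and assume bounded outcomes. The multiscale constants were chosen for the proofs, and we make no claim about finite-sample performance. Power is optimized at commensurate laws, and the test can lose power elsewhere. The ratio $\Gamma$ remains a subject-matter judgment. The exact envelope at a fixed $\Gamma$ for $d\le3$, and the extension to censored outcomes, remain open.

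## Appendix A: Proofs

Write $\bar\Phi=1-\Phi$, and let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm.

### A.1 Technical Lemmas

**The least favorable drift.** Let $\mathsf Q_n=(P_0^{[\gamma]},P_0^{[\gamma]},P_0)$. It has $\theta=0$ and $\Delta=-\gamma/\sqrt n$. The likelihood ratio $L_{1,n}$ of $\mathsf P_n$ to $\mathsf Q_n$ involves only the trial and has bounded second moments under $\mathsf Q_n$. Since

$$\{\pi(\delta-\gamma)^2+(1-\pi)\gamma^2\}/\sigma^2=\kappa^2,$$

a Taylor expansion and the central limit theorem give $L_{1,n}\Rightarrow L_1=\exp(\kappa Z-\kappa^2/2)$ under $\mathsf Q_n$, with $Z\sim N(0,1)$.

Put $\lambda=\exp(\kappa z-\kappa^2/2)$ and $\Psi(l)=\mathbb E(L_1-\lambda l)_+$. Direct calculation gives

$$\lambda\alpha+\Psi(1)=\beta_0,\qquad\Psi''(1)=\phi(\kappa-z)/\kappa .\tag{5}$$

Also $\Psi'''$ is bounded on $(0,\infty)$, because the lognormal density has a bounded derivative. From $\varphi_n(L_{1,n}-\lambda)\le(L_{1,n}-\lambda)_+$ we obtain

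$$\limsup_n\mathbb E_{\mathsf Q_n}\varphi_n\le\alpha\quad\Longrightarrow\quad\limsup_n\mathbb E_{\mathsf P_n}\varphi_n\le\beta_0 .\tag{6}$$

A valid current-only test satisfies the premise, since replacing the external law by $P_0^{[\gamma]}$ turns $\mathsf Q_n$ into a member of $\mathcal M_\Gamma$.

**Lemma A.1 (Random thresholds).** *If $z'>0$ and $\mathbb ET\ge8\operatorname{Var}(T)/\phi(z'+1)$, then $\mathbb E\bar\Phi(z'+T)\le\bar\Phi(z')$.*

*Proof.* Let $y=\mathbb ET$. If $y\le1$, the bound $|\bar\Phi''|\le1/4$ gives

$$\mathbb E\bar\Phi(z'+T)\le\bar\Phi(z')-y\phi(z'+1)+\operatorname{Var}(T)/8\le\bar\Phi(z').$$

If $y>1$, Chebyshev's inequality gives

$$\mathbb E\bar\Phi(z'+T)\le\bar\Phi(z'+\tfrac12)+4\operatorname{Var}(T)/y^2\le\bar\Phi(z'+\tfrac12)+\tfrac12\phi(z'+1)\le\bar\Phi(z').\qquad\square$$

**Lemma A.2 (Exponential moments).** *If the $Z_R$ are independent and centered with $|Z_R|\le1$, then $\mathbb E\exp(\sum_RZ_R)\le\exp(\sum_R\mathbb EZ_R^2)$.*

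*Proof.* Use $\exp(x)\le1+x+x^2$ on $[-1,1]$. $\square$

**Lemma A.3 (Undetectable transport).** *Let $d\ge4$, let $g$ be a bounded measurable function on $[0,1]^p$ with $\|g\|_\infty>0$, and let $\eta>0$. For large $n$, there are a partition of $[0,1]^p$ into blocks $R$ and a finitely supported random pair of functions $(u,f)$ as follows. Each block is a cube of side $\ell\asymp n^{-1/2}$ in the first $d$ coordinates, times $[0,1]^{p-d}$. The constants in $\asymp$ may depend on $g$ and $\eta$.*

(a) *$f$ is a 1-Lipschitz function of the first $d$ coordinates, $|f|\le\ell$, $|u|\le1/2$, and $\int_Ru\,\mathrm dF_0=0$ for each $R$.*

(b) *The restrictions of $(u,f)$ to different blocks are independent, and $\mathbb Eu(x)=\mathbb Ef(x)=0$.*

(c) *The functions $g_n(x)=\sqrt n\,\mathbb E[u(x)f(x)]$ are bounded uniformly in $n$, and $\|g_n-g\|_{L^2(F_0)}\le\eta$.*

(d) *For an independent copy $u'$, $n^2\,\mathbb E\langle u,u'\rangle^2_{L^2(F_0)}\le\eta$.*

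*Proof.* We will choose a small $\vartheta>0$ and then a large integer $J$. Put $\bar M=\|g\|_\infty/(\vartheta\sqrt{nJ})$. Let $\ell$ be the smallest dyadic length with $\ell4^{-J}\ge8\bar M$. For $1\le j\le J$, let $\mathcal D_j$ be the dyadic cubes of side $\ell_j=\ell2^{-J-j}$ in the first $d$ coordinates.

Fix a $C^2$ function $\psi$ on $\mathbb R^d$ that is positive on $(0,1)^d$ and zero elsewhere. Scale it so that $\psi\le1$, $|\nabla\psi|\le1$ and $\|\nabla^2\psi\|_{\rm op}\le d^{-1/2}$. Let $\psi_c$ be its translate and dilate supported on the cube $c$. Attach independent uniform signs $\varsigma_c$ to all cubes.

*Step 1: the Lipschitz function.* Let $a=1/(4\sqrt J)$ and $f^0=0$. With $x_c$ the center of $c$, define

$$f^j=f^{j-1}+a\ell_j\sum_{c\in\mathcal D_j}\varsigma_c\iota_c\psi_c,\qquad\iota_c=\mathbf 1\{|\nabla f^{j-1}(x_c)|\le1/2\},\qquad f=f^J .$$

The Hessian of $f^{j-1}$ has norm at most $ad^{-1/2}\sum_{i<j}\ell_i^{-1}\le a/(\sqrt d\,\ell_j)$. So on $c\in\mathcal D_j$, its gradient is within $a$ of its value at $x_c$.

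If $\iota_c=1$, then $|\nabla f^j|\le1/2+2a\le1$ on $c$. If $\iota_c=0$, then $f^j=f^{j-1}$ on $c$. By induction, $f$ is 1-Lipschitz. Also $|f|\le a\sum_j\ell_j\le\ell$.

The variable $\iota_c$ depends only on the signs of the strict ancestors of $c$. Hence the gradients at a fixed point form a martingale in $j$, with second moment at most $Ja^2=1/16$. It follows that $\mathbb P(\iota_c=1)\ge3/4$.

*Step 2: the density perturbation.* Let $u_0=\sum_j\ell_j^{-1}\sum_{c\in\mathcal D_j}\varsigma_c\psi_c$. For $c\ne c'$ we have $\mathbb E[\varsigma_c\varsigma_{c'}\iota_{c'}]=0$, because the sign of the smaller cube, or either sign if the sizes agree, is independent of the other factors. Therefore

$$\mathbb E[u_0(x')f(x)]=a\sum_j\sum_{c\in\mathcal D_j}\mathbb P(\iota_c=1)\,\psi_c(x')\psi_c(x).\tag{7}$$

Let $g_0(x)$ be the value of (7) at $x'=x$. If $\sum_{c\in\mathcal D_j}\psi_c(x)^2\ge11\vartheta$ for at least half of the indices $j$, then $g_0(x)\ge\vartheta\sqrt J$. By Markov's inequality, the set $N=\{g_0<\vartheta\sqrt J\}$ has

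$$F_0(N)\le2B\,\mathrm{Leb}\{x\in[0,1]^d:\psi(x)^2<11\vartheta\}.$$

This bound tends to zero with $\vartheta$ and does not depend on $J$ or $n$.

Set $u_1=Mu_0$, where $M=g/(\sqrt n\,g_0)$ off $N$ and $M=0$ on $N$. Then $|M|\le\bar M$ and $|u_1|\le2\bar M/\ell_J\le1/4$. Let $u$ be $u_1$ minus its $F_0$-average on each block. Properties (a) and (b) follow.

*Step 3: property (c).* We have $\sqrt n\,\mathbb E[u_1f]=g\mathbf 1_{N^c}$. By (7), subtracting the block averages changes this function by at most

$$\sqrt n\,\bar MaB^2\sum_j(\ell_j/\ell)^d\le B^2\|g\|_\infty2^{-J}/\vartheta .$$

Thus (c) holds for small $\vartheta$ and then large $J$.

*Step 4: property (d).* The quantity $\mathbb E\langle u,u'\rangle^2$ is the squared Hilbert–Schmidt norm of the covariance operator of $u$. Since $u$ is an orthogonal projection of $u_1$, it suffices to bound this norm for $u_1$. The covariance kernel of $u_1$ is bounded in absolute value by $\bar M^2\sum_j\ell_j^{-2}\mathbf 1\{x,x'\text{ share a cube of }\mathcal D_j\}$. Using $d\ge4$,

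$$\mathbb E\langle u,u'\rangle^2\le B\bar M^4\sum_{i,j}\frac{\min(\ell_i,\ell_j)^d}{\ell_i^2\ell_j^2}\le B\bar M^4\sum_{i,j}4^{-|i-j|}\le\frac{2B\|g\|_\infty^4}{n^2\vartheta^4J}.$$

Increasing $J$ gives (d). $\square$

### A.2 Proof of Lemma 3.1

Let $f$ depend on the coordinates in $S$. Since $\sqrt d\le2$, we have $|f-f_j|\le2^{-j}$ and $|f_j-f_{j-1}|\le2^{-j}$. Let $\nu_{S,j}$ be the vector of masses that the $S$-marginal of $\nu$ gives to the $2^{jd}$ cubes of level $j$. Then

$$\Bigl|\int(f_{J'}-f_J)\,\mathrm d\nu\Bigr|\le\sum_{J<j\le J'}2^{j(d/2-1)}|\nu_{S,j}|\le\Bigl(6\sum_{J<j\le J'}2^{j(d-7/4)}|\nu_{S,j}|^2\Bigr)^{1/2}.$$

The second step uses the Cauchy–Schwarz inequality and $\sum_{j\ge1}2^{-j/4}<6$. This proves the chaining bound.

If $F$ has density at most $B$, two independent draws satisfy $X\sim_{S,j}X'$ with probability at most $B2^{-jd}$. Hence

$$\|k_{J,J'}\|_F\le C\sum_{j>J}2^{j(d/2-7/4)}\le C2^{-J/4}.\qquad\square$$

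### A.3 Proof of Proposition 3.2

Write $k(x,x')=\langle\chi(x),\chi(x')\rangle$ for a finite-dimensional feature map $\chi$. Then $|\chi|^2\le k_{\max}\le Cn^{3/4}$. The second-moment matrix of $\chi$ under $F$ has Hilbert–Schmidt norm $\|k\|_F$, and it dominates the covariance matrix.

Let $\mu=\int\chi\,\mathrm d(F_C-F_H)$ and $D=|\mu|$, so that $\mathbb EU=D^2$. Let $\Omega_C,\Omega_H$ be the two covariance matrices of $\chi$. The Hoeffding decomposition gives, as in Chen and Qin (2010),

$$\operatorname{Var}U=4\mu^\top\Bigl(\frac{\Omega_C}n+\frac{\Omega_H}{n_H}\Bigr)\mu+\frac{2\|\Omega_C\|_{\rm HS}^2}{n(n-1)}+\frac{2\|\Omega_H\|_{\rm HS}^2}{n_H(n_H-1)}+\frac{4\operatorname{tr}(\Omega_C\Omega_H)}{nn_H}.$$

Therefore

$$\operatorname{Var}U\le4\zeta D^2+2\zeta^2,\qquad\zeta=\frac{\|k\|_{F_C}}{n-1}+\frac{\|k\|_{F_H}}{n_H-1}.\tag{8}$$

Next consider either source, with law $F$ and $V=\|k\|_F^2$. For each $x$ we have $\int k(x,x')^2\,\mathrm dF(x')\le k_{\max}\sqrt V$. The variance formula for U-statistics then gives

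$$\operatorname{Var}\hat V\le C\bigl(k_{\max}V^{3/2}/n+k_{\max}^2V/n^2\bigr)\le Cn^{-1/8}\bar V^2,\qquad\bar V=\max(V,n^{-1/4}).$$

So $|\hat V-V|\le\bar V/2$ with probability tending to one, uniformly in $F$. When this holds for both sources,

$$\zeta\le\hat\zeta\le3\zeta+Cn^{-9/8}.\tag{9}$$

*Part 1.* Lemma 3.1 gives $W(F_C,F_H)\le\|q\|_J+D+2n^{-3/5}$. If $D^2\le20\zeta/\epsilon$, then $D^2\le20\hat\zeta/\epsilon$ on the event (9). Otherwise (8) gives

$$\mathbb P(U<D^2/2)\le16\zeta/D^2+8\zeta^2/D^4\le\epsilon .$$

In both cases, $\hat r\ge D+2n^{-3/5}$ with probability at least $1-\epsilon-o(1)$.

*Part 2.* Here $D=0$, and $n\zeta\le C2^{-J/4}$ by Lemma 3.1. By (8), $U\le\zeta\sqrt{2/\epsilon}$ with probability at least $1-\epsilon$. Combine this with (9). $\square$

### A.4 Proof of Theorem 3.3

Take any sequence of null triples in $\mathcal M_\Gamma$. Let $G_n$ be $\sqrt n$ times the centered vector $(\hat\theta,\hat\Delta,A\hat q)$, and let $h_n=\sqrt n\,Aq$. The statistic in (3) equals

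$$\sqrt n\bigl\{(1+wn_1/n)\theta-w\Delta-w\Gamma\hat r\bigr\}-w\Gamma|h_n|+\Xi(h_n,G_n).\tag{10}$$

By (2) and Proposition 3.2, $|\Delta|\le\Gamma(|Aq|+\hat r)$ with probability at least $1-\epsilon-o(1)$. On this event, (10) is at most $\Xi(h_n,G_n)$.

Pass to a subsequence along which $\operatorname{Cov}G_n\to\Sigma$, and either $h_n\to h$ or $|h_n|\to\infty$. The summands are bounded, so $G_n\Rightarrow G\sim N(0,\Sigma)$ and $\hat\Sigma\to\Sigma$ in probability.

The treated arm contributes the mean of $(1+wn_1/n)Y-m(X)$ to $\hat\theta-w\hat\Delta$. Hence $\operatorname{Var}(G_1-wG_2)\ge\underline\sigma^2$. It follows that $\Xi(h,G)$ is a nonconstant polynomial on the support of $G$: either its quadratic part is nonzero, or $G_3=0$ and its linear part is nonzero. Its law therefore has no atoms and has connected support. Consequently, $\xi$ is continuous at $(\Sigma,h)$ for every $h$.

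If $h_n\to h$, then $\Xi(h_n,G_n)\Rightarrow\Xi(h,G)$, while $\operatorname{cv}(\hat\Sigma)\ge\xi(\hat\Sigma,h)\to\xi(\Sigma,h)$ in probability. The limiting rejection probability is thus at most $(\alpha-\epsilon)+\epsilon$.

If $|h_n|\to\infty$, then $\Xi(h_n,G_n)\to-\infty$ in probability, while $\operatorname{cv}(\hat\Sigma)\ge\xi(\hat\Sigma,0)=O_P(1)$. The limiting rejection probability is then at most $\epsilon$. $\square$

### A.5 Proof of Theorem 3.4

**Step 1: duality.** All operators act on the mean-zero functions in $L^2(F_0)$. Note that $\mathbb E\langle h,h'\rangle^2=\|\mathbb E\,h\otimes h\|_{\rm HS}^2$. If an operator $K$ satisfies $\langle h,Kh\rangle\ge\|h\|_\ast^2$ for all $h$, then every admissible random $h$ has

$$1\le\mathbb E\langle h,Kh\rangle\le\|K\|_{\rm HS}\|\mathbb E\,h\otimes h\|_{\rm HS}.$$

Hence $\mathfrak c\ge\|K\|_{\rm HS}^{-2}$.

Let $K^{>J}$ be the operator with kernel $k_{J,\infty}$. Applying Lemma 3.1 to $\mathrm d\nu=h\,\mathrm dF_0$ and letting $J'\to\infty$ gives

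$$\sup_{f\in\mathcal L}\Bigl|\int(f-f_J)h\,\mathrm dF_0\Bigr|^2\le\langle h,K^{>J}h\rangle,\qquad\|K^{>J}\|_{\rm HS}\le C2^{-J/4}.\tag{11}$$

The case $J=0$ shows that $\mathfrak c>0$. Taking $h$ proportional to the centered first coordinate shows that $\mathfrak c<\infty$.

Let $\Theta$ be the point of least norm in the closed convex hull of $\{h\otimes h:\|h\|_\ast\ge1\}$. Then $\|\Theta\|_{\rm HS}^2=\mathfrak c$, and the projection inequality gives $\langle h,\Theta h\rangle\ge\mathfrak c$ whenever $\|h\|_\ast\ge1$. So $K^\ast=\Theta/\mathfrak c$ is positive semidefinite, with

$$\langle h,K^\ast h\rangle\ge\|h\|_\ast^2,\qquad\|K^\ast\|_{\rm HS}^2=1/\mathfrak c .$$

Identify a zero-sum vector $q$ with the function $h$ equal to $q_c/F_0(c)$ on stratum $c$. By (11), $\|q\|_J\le\|h\|_\ast+\langle h,K^{>J}h\rangle^{1/2}$. Hence (2) holds if we choose $A$ so that

$$|Aq|^2=(1+2^{-J/8})\langle h,K^\ast h\rangle+(1+2^{J/8})\langle h,K^{>J}h\rangle .$$

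Under $\mathsf P_n$, the function corresponding to $\sqrt n\,\hat q$ converges to $I^{-1/2}$ times a standard Gaussian vector in the space of mean-zero functions that are constant on strata. Therefore $\Lambda=\operatorname{Cov}G_3$ satisfies

$$\limsup_{J\to\infty}\|\Lambda\|_{\rm HS}^2\le1/(I^2\mathfrak c).\tag{12}$$

**Step 2: the critical value.** Take $m=m_0$, $t=\gamma/\Gamma$, $w=s\omega\Gamma^{-4}$ and $\epsilon\le\alpha/2$. In Steps 2 and 3 we assume only that (2) holds, that $\omega\in[1/C_0,C_0]$, and that $\|\Lambda\|_{\rm HS}\le C_0$. Constants may depend on $C_0$, but not on $J$, $\epsilon$ or the reference law.

Under $\mathsf P_n$, $\hat\Sigma\to\Sigma_0$ in probability. Since $\xi(\Sigma,h)\to-\infty$ as $|h|\to\infty$, uniformly for bounded $\Sigma$, the continuity shown in Appendix A.4 gives $\operatorname{cv}(\hat\Sigma)\to\operatorname{cv}(\Sigma_0)$.

Under $\Sigma_0$, the variable $Z=G_1/s$ is standard normal. It is independent of $(G_2,G_3)$, because the arms have the same limiting law, so that a contrast between them is uncorrelated with any mean over the whole trial.

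Put $x=\Gamma|h|$. Expanding the square in $\Xi$ gives

$$\Xi(h,G)/s=Z-y-T_1-T_2-b_0,$$

where $b_0=\omega\operatorname{tr}\Lambda/(2\gamma\Gamma^2)$ and

$$y=\frac{\omega(x-\gamma)^2}{2\gamma\Gamma^4},\qquad T_1=\frac\omega{\Gamma^4}\Bigl(G_2+\frac{\Gamma^2}\gamma\langle h,G_3\rangle\Bigr),\qquad T_2=\frac{\omega(|G_3|^2-\operatorname{tr}\Lambda)}{2\gamma\Gamma^2}.$$

The variables $T_1$ and $T_2$ are centered and uncorrelated. The first is Gaussian with variance $O(\Gamma^{-6}(1+x^2))$. The second has variance $\tau\Gamma^{-4}$, where $\tau=\omega^2\|\Lambda\|_{\rm HS}^2/(2\gamma^2)$. Moreover, $\mathbb E|T_2|^3=O(\Gamma^{-6})$, since a centered Gaussian quadratic form has fourth moment at most 15 times its squared variance.

Let $z'=\Phi^{-1}(1-\alpha+\epsilon)$ and $a_\Gamma=z'\tau\Gamma^{-4}/2+\Gamma^{-9/2}$. We claim that for large $\Gamma$ and all $h$,

$$\mathbb E\bar\Phi(z'+a_\Gamma+y+T_1+T_2)\le\bar\Phi(z').\tag{13}$$

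If $x\le\Gamma^{1/2}$, drop the nonnegative term $y$ and expand to third order. The left side is at most

$$\bar\Phi(z')-\phi(z')a_\Gamma+\tfrac12z'\phi(z')\tau\Gamma^{-4}+O(\Gamma^{-5})\le\bar\Phi(z').$$

If $x>\Gamma^{1/2}$, then $y\ge x^2/(C\Gamma^4)$ and $\operatorname{Var}(T_1+T_2)\le Cy/\Gamma$, so Lemma A.1 applies. This proves (13), and hence $\operatorname{cv}(\Sigma_0)/s\le z'+a_\Gamma-b_0$.

**Step 3: the power.** Under $\mathsf P_n$ we have $\sqrt n\,\theta=\delta$, $\Delta=0$ and $h_n=0$. By (10), the statistic plus $w\Gamma\sqrt n\,\hat r$ converges in law to $\delta+w\gamma+\Xi(0,G)$. At $h=0$, $y=\omega\gamma/(2\Gamma^4)$.

We bound $\hat r$ by part 2 of Proposition 3.2 and use the independence of $Z$. The limiting power is at least

$$\mathbb E\,\Phi\Bigl(\kappa-z'+\frac{\omega\gamma}{2\Gamma^4}-a_\Gamma-T_1-T_2\Bigr)-C\bigl\{\epsilon+(2^{-J/4}/\epsilon)^{1/2}\bigr\}.$$

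A third-order expansion and $|z'-z|\le C\epsilon$ bound this from below by

$$\beta_0+\frac{\phi(\kappa-z)}{\Gamma^4}\Bigl(\frac{\omega\gamma}2-\frac{\kappa\omega^2\|\Lambda\|_{\rm HS}^2}{4\gamma^2}\Bigr)-C\bigl\{\Gamma^{-9/2}+\epsilon+(2^{-J/4}/\epsilon)^{1/2}\bigr\}.\tag{14}$$

Now use the matrix $A$ of Step 1 and $\omega=\gamma^3I^2\mathfrak c/\kappa$. Take $\epsilon=\Gamma^{-5}$, and choose $J$ with $2^{-J/4}\le\Gamma^{-15}$. By (12), the bracket multiplying $\phi(\kappa-z)\Gamma^{-4}$ is at least $\gamma^4I^2\mathfrak c/(4\kappa)-o(1)$.

Together with Theorem 3.3, this proves the lower bound in (4). Since $\beta^\ast$ is nonincreasing in $\Gamma$, it also gives $\beta^\ast(\Gamma)>\beta_0$ for every $\Gamma$.

**Step 4: the converse.** Fix $\eta>0$ and an admissible random $h$ with $\mathbb E\langle h,h'\rangle^2\le\mathfrak c+\eta$. Its values may be taken to be bounded functions, because $\|\cdot\|_\ast$ is continuous on $L^2(F_0)$. Constants in this step may depend on this choice.

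Let $b=(1+\eta)\gamma/\Gamma$, and let $\varsigma$ be an independent uniform sign. Consider the triples

$$\mathrm dP_C^1=\mathrm dP_C^0=\Bigl(1+\frac{\varsigma Ibh}{\sqrt n}\Bigr)\mathrm dP_0^{[\gamma]},\qquad\mathrm dP_H^0=\Bigl(1-\frac{\varsigma(1-I)bh}{\sqrt n}\Bigr)\mathrm dP_0 .$$

They have $\theta=0$, $\sqrt n\,W\ge b$ and $\sqrt n|\Delta|\le\gamma+Cb$. For large $\Gamma$ and $n$, they therefore belong to $\mathcal M_\Gamma$.

Let $L_{2,n}$ be the likelihood ratio of their mixture to $\mathsf Q_n$. It depends only on the covariates, whereas the factors of $L_{1,n}$ have conditional mean one given the covariates. The corresponding scores are thus uncorrelated. Since $I^2+\pi_H(1-I)^2=I$, we obtain $(L_{1,n},L_{2,n})\Rightarrow(L_1,L_2)$ under $\mathsf Q_n$, with independent components and

$$L_2=\mathbb E_h\Bigl[\cosh\bigl(b\sqrt I\,\mathbb G(h)\bigr)\exp(-b^2I\|h\|^2/2)\Bigr].$$

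Here $\mathbb G$ is the isonormal process on $L^2(F_0)$. We have $\mathbb EL_2=1$, $\mathbb E|L_2-1|^3=O(b^6)$ and

$$\operatorname{Var}L_2=\mathbb E\cosh\bigl(b^2I\langle h,h'\rangle\bigr)-1\le\tfrac12b^4I^2(\mathfrak c+\eta)+O(b^8).$$

For a valid test, $\varphi_n(L_{1,n}-\lambda L_{2,n})\le(L_{1,n}-\lambda L_{2,n})_+$. By uniform integrability, its limiting power is at most $\lambda\alpha+\mathbb E\Psi(L_2)$. By (5) and Taylor's theorem,

$$\lambda\alpha+\mathbb E\Psi(L_2)\le\beta_0+\frac{\phi(\kappa-z)}{4\kappa}I^2b^4(\mathfrak c+\eta)+O(b^6).$$

Let $\Gamma\to\infty$ and then $\eta\to0$. This completes the proof of (4). $\square$

*The one-dimensional example.* For uniform $F_0$ on $[0,1]$, we have $\|h\|_\ast=\int_0^1|H|$, where $H(x)=\int_0^xh$. The choice $h=6(1-2x)$ gives $\mathfrak c\le144$. Also $\|h\|_\ast^2\le\int_0^1H^2=\langle h,Kh\rangle$, where $K$ is the inverse Neumann Laplacian. Its squared eigenvalues sum to $1/90$, so Step 1 gives $\mathfrak c\ge90$.

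### A.6 Proof of Corollary 3.5

Set aside $\lfloor\sqrt n\rfloor$ current controls. Fit $m$ to them by a histogram whose cells shrink slowly enough for universal $L^2$-consistency (Györfi et al., 2002, Chapter 4). Theorem 3.3 allows every sequence $m_n$, so the test remains valid after conditioning on this subsample. At each reference law, $\Sigma_0$ and the bound (14) are unchanged.

Choose $A$ with $|Aq|^2=\sum_{c,c'}k_{0,J}(x_c,x_{c'})q_cq_{c'}$. By Lemma 3.1, this satisfies (2) and gives $\|\Lambda\|_{\rm HS}\le C$ at every reference law.

Over the reference laws, $s$ and $\kappa$ range over compact subsets of $(0,\infty)$. Take $w=w_0\Gamma^{-4}$ with a small constant $w_0$, and choose $t,\epsilon,J$ as in Appendix A.5. Then (14) exceeds $\beta_0+\Gamma^{-4}/C$ for all $\Gamma\ge\Gamma_0$, where $\Gamma_0$ does not depend on the reference law. For smaller $\Gamma$, use the test built for $\Gamma_0$. $\square$

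### A.7 Proofs of Theorems 3.6 and 3.7

By (6), it suffices in each case to show that $\limsup_n\mathbb E_{\mathsf Q_n}\varphi_n\le\alpha$. Write $\langle u,u'\rangle_R=\int_Ruu'\,\mathrm dF_0$. By Lemma A.3, these variables are independent and centered, and

$$|\langle u,u'\rangle_R|\le B\ell^d,\qquad n^2\sum_R\mathbb E\langle u,u'\rangle_R^2\le\eta .\tag{15}$$

**Proof of Theorem 3.6.** Apply Lemma A.3 with $g=2\gamma/\Gamma$ and $\eta<\gamma/(2\Gamma)$. Give both current arms the law $(1+u)P_0^{[\gamma]}$, and give the external controls the law $P_0$. Then $\theta=0$.

Let $m_n$ be the regression function of $P_0^{[\gamma]}$. We have

$$\Delta=-\frac\gamma{\sqrt n}-\int um_n\,\mathrm dF_0,\qquad W(F_C,F_H)\ge\int uf\,\mathrm dF_0 .$$

Each integral is a sum of independent block terms and has variance $O(\ell^d)=o(1/n)$. The first has mean zero. By property (c), the second has mean at least $3\gamma/(2\Gamma\sqrt n)$. The conditional variance is at least $\underline\sigma^2$ for large $n$. Thus the random triple belongs to $\mathcal M_\Gamma$ with probability tending to one, and a valid test has limiting level at most $\alpha$ under the mixture.

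The external sample has the same law under the mixture and under $\mathsf Q_n$. Since $n\ell^d\to0$, Lemma A.2 and (15) bound the chi-square divergence between them by

$$\mathbb E(1+\langle u,u'\rangle)^n-1\le\mathbb E\exp\Bigl(n\sum_R\langle u,u'\rangle_R\Bigr)-1\le\exp(\eta)-1 .$$

Hence $\limsup_n\mathbb E_{\mathsf Q_n}\varphi_n\le\alpha+(\exp(\eta)-1)^{1/2}$. Let $\eta\to0$. $\square$

**Proof of Theorem 3.7.** Let $L=\Gamma-L_0$, and apply Lemma A.3 with $g=\gamma v/(L\sigma^2)$. Relative to $P_0$, give the external controls and the two current arms the respective densities

$$r_H=1+Lfe/v,\qquad r=(1+u)\,r_H .$$

All groups then share one conditional law, with mean $m_0+Lf$. For large $n$, every such triple belongs to $\mathcal E_\Gamma$. The average densities are $\mathbb Er_H=1$ and

$$\bar r=\mathbb Er=1+\frac{Lg_ne}{v\sqrt n}.$$

Compare the mixture with the product law that has density $\bar r$ in the trial and density $1$ in the external sample. With primes denoting independent copies, their chi-square divergence satisfies

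$$1+\chi^2=\mathbb E\Bigl(1+\sum_RS_R\Bigr)^n\Bigl(1+\sum_RT_R\Bigr)^{n_H}\le\mathbb E\exp\sum_R(nS_R+n_HT_R),$$

where

$$S_R=\int_{x\in R}\frac{(r-\bar r)(r'-\bar r)}{\bar r}\,\mathrm dP_0,\qquad T_R=\int_{x\in R}(r_H-1)(r_H'-1)\,\mathrm dP_0 .$$

The variables $Z_R=nS_R+n_HT_R$ are independent and centered. Uniformly, $r-\bar r=u+O(\ell)$, $\bar r=1+O(\ell)$ and $r_H=1+O(\ell)$. Hence

$$S_R=\langle u,u'\rangle_R+O(\ell^{d+1}),\qquad T_R=O(\ell^{d+2}).$$

Recall that $\ell\asymp n^{-1/2}$, $d\ge4$ and $n_H=o(n^{1+d/4})$. It follows that $\max_R|Z_R|\to0$. There are $\ell^{-d}$ blocks, so (15) gives

$$\sum_R\mathbb EZ_R^2\le3\eta+O\bigl(n^2\ell^{d+2}+n_H^2\ell^{d+4}\bigr)=3\eta+o(1).$$

By Lemma A.2, $\limsup_n\chi^2\le\exp(3\eta)-1$.

Finally, the density of $P_0^{[\gamma]}$ is $1+Lge/(v\sqrt n)$. By property (c), the chi-square divergence of $\bar rP_0$ from $P_0^{[\gamma]}$ is at most $C'\eta^2/n$, with $C'$ independent of $\eta$ and $n$. Their $n$-fold products are therefore $O(\eta)$ apart in total variation.

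Thus the limiting total variation distance between the mixture and $\mathsf Q_n$ tends to zero with $\eta$. The test has limiting level at most $\alpha$ under the mixture, so $\limsup_n\mathbb E_{\mathsf Q_n}\varphi_n\le\alpha$, and (6) completes the proof. $\square$
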